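# Deciding the Learnability of Wrapper Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

A wrapper locates information in a document by means of delimiters, and it has to be learned from documents in which a user has marked the information but not the delimiters. Whether this is possible depends delicately on the type of wrapper.

We show that the question can be answered by an algorithm. A *wrapper scheme* is any first-order extraction rule over regular languages and finitely many unknown delimiter words. It is decidable whether a given scheme can be learned from marked text, and if so, a learner can be constructed. The problem becomes undecidable once the Kleene star may be applied to an unknown word.

The main tool is an extension of Makanin's theorem on word equations. We allow conditions that quantify over all documents and over all occurrences of the unknown words in them. We decide whether such conditions have a solution, and also which unknowns can grow while the others stay fixed.

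## Motivation and Introduction

The designer of an information extraction system fixes the general form of its wrappers. For instance, a field starts after a left delimiter, ends before a right delimiter, and contains no right delimiter. The delimiters are then inferred from marked documents. The designer would like to know in advance whether this inference can succeed.

Grieser and Lange (2001) studied this question for island wrappers in the model of learning in the limit (Gold 1967). They split the task into several language learning problems and showed that solvability does not transfer between them. For one of these problems they gave two sufficient conditions. They also observed that finite elasticity (Wright 1989), the usual tool for such results, can be destroyed by the requirement that a field *avoid* its delimiters. Other work treats particular wrapper classes one at a time (Kushmerick 2000; Grieser et al. 2000).

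We give one procedure that settles the question for every form of wrapper built from regular languages and a fixed number of unknown words by concatenation, Boolean operations and quantification over positions (Theorem 1). The unknown words may be arbitrarily long, may overlap, and may be related by word equations.

Angluin's (1980) characterization of learning from text does not provide such a procedure. For uniformly enumerable families, learnability is $\Sigma^0_4$-complete (Beros 2014). The closest positive result known to us concerns automatic families, where Angluin's condition characterizes learnability and is decidable (Jain, Luo, & Stephan 2012). That method does not apply here, since even the relation "$x$ occurs in $d$" is not automatic.

In fact, our problem contains the satisfiability problem for word equations. That problem is decidable (Makanin 1977), also with regular constraints (Schulz 1992), and so is finiteness of the solution set (Plandowski 2006). Conditions on *all* occurrences of an unknown word have proved harder. A single negated containment with regular constraints was shown decidable only recently (Havlena et al. 2025). Theorem 2 admits arbitrary first-order conditions on occurrences, and it decides an asymptotic question in addition to satisfiability.

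Several ideas are borrowed. Factorizing solutions by local context, and compressing them through a finite graph of problems, come from work on word equations (Plandowski 2004; Jeż 2016; Diekert, Jeż, & Plandowski 2016). Our blocks are a variant of return words (Durand 1998). Lemma 5 is an analogue, for tuples, of the theorem that every set of periods is realized by a binary word (Guibas & Odlyzko 1981). The new difficulty is that the compression must apply to all documents at once and still have a description of bounded size.

## Preliminaries

A word $w$ of length $m$ has $m$ *cells*, which carry its letters, and *positions* $0,\dots,m$, which lie between and around the cells. By $w[p,q]$ we denote the factor between positions $p\le q$.

A *formula* with *unknowns* $x_1,\dots,x_k$ is a first-order formula whose variables range over the positions of a word $w$. Its atoms are:

- $K(p,q)$, for a regular language $K$, meaning that $p\le q$ and $w[p,q]\in K$.
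- $x_i(p,q)$, meaning that $p\le q$ and $w[p,q]$ equals the value of $x_i$.

Order and equality of positions are atoms of the first type.

**Definition 1** *A* constraint *is a Boolean combination of statements "some nonempty word satisfies $\psi$", where $\psi$ is a sentence. A* solution *is a tuple $\theta=(\theta_1,\dots,\theta_k)$ of values for the unknowns that makes the constraint true.*

For example, the equation $xay=yax$ says that some word can be split in both ways. Regular constraints, negated containment, primitivity and unborderedness are expressible as well. For fixed $\theta$, a sentence defines an effectively regular language, so one can test whether $\theta$ is a solution.

The input alphabet $\Sigma$ is finite. In proofs we also use *coloured alphabets*. These may be infinite, but they have finitely many colours, and the atoms $K$ see only the colours. In $\Sigma$, each letter is its own colour.

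We use the decidability of Presburger arithmetic and two other classical facts.

**(C)** (Feferman & Vaught 1959; Shelah 1975) Consider a disjoint union of structures, indexed by the elements of an index structure whose relations may also be used. Every first-order sentence about this union translates effectively into an equivalent first-order sentence about the index structure, enriched by unary predicates that record which of finitely many first-order sentences hold in each summand.

A *window of radius $r$* is a word of length $2r$, regarded as the pair of its halves. It is *aperiodic* if it has no period $\le r$.

**(W)** A word containing no aperiodic window of radius $r$ is a product of two powers of words of length at most $r$.

This is clear for words shorter than $2r$. In a longer word, consecutive windows overlap in $2r-1$ letters, so they have the same least period by the theorem of Fine and Wilf (1965). The whole word then has this period.

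## Wrapper Schemes

An *$n$-marked document* is a word $d\in\Sigma^+$ together with positions $p_1\le q_1,\dots,p_n\le q_n$.

**Definition 2** *A* wrapper scheme *consists of a formula $\psi(p_1,q_1,\dots,p_n,q_n)$ and a constraint $\Phi$ with the same unknowns. The set $E(\theta)$ of* examples *for $\theta$ consists of the marked documents satisfying $\psi$. The tuple $\theta$ is* admissible *if it solves $\Phi$ and $E(\theta)\neq\emptyset$. The wrapper $\theta$ extracts from $d$ the set*
$$S_\theta(d)=\{\langle d[p_1,q_1],\dots,d[p_n,q_n]\rangle \mid (d,p_1,q_1,\dots,p_n,q_n)\in E(\theta)\}.$$

A *marked text* for $\theta$ is an infinite sequence whose range is $E(\theta)$. An algorithm *learns* the scheme if, on every marked text for every admissible $\theta$, its hypotheses stabilize on some $\theta'\approx\theta$. Following Grieser and Lange, $\theta'\approx\theta$ means $S_{\theta'}=S_\theta$. All our results also hold when it means $E(\theta')=E(\theta)$. For $n=0$, a scheme describes a class of languages, and both criteria amount to learning it from text.

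Island wrappers fit this definition. Suppose that a delimiter language $L$ is defined by a sentence, for instance as a union of unknown words and a regular language. Relativizing the quantifiers gives a formula $L(p,q)$. The requirement that $d[p,q]$ avoid $L$ becomes
$$\neg\exists p',q'\,\big(p\le p'\le q'\le q\ \wedge\ L(p',q')\big),$$
and concatenation is existential quantification. The number of unknowns in a scheme is arbitrary but fixed, so the class of *all* finite delimiter languages is not covered.

## Learning Wrapper Schemes

### Deciding learnability

An example shows what has to be detected. Let $\Sigma=\{a,b,c\}$ and let $x$ be a nonempty unknown. Scheme A marks a string $v\in\{a,b\}^+$ that is preceded by $c$, followed by $c$, and avoids $x$. The value $x=c$ forbids nothing. But any finitely many of its examples are also examples for $x=a^m$ with $m$ large, which extracts strictly less. Hence A cannot be learned.

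Scheme B differs only in allowing $v$ to be followed by $c$ *or by $x$*. All values starting with $c$ now give the same wrapper. Every other value has an example on a document $cvx$ that is shared only by prefixes of $x$. By Claim 1 below, B can be learned.

Such distinctions can always be made mechanically.

**Theorem 1** *There is an algorithm that, given a wrapper scheme,*

- *(i) decides whether the scheme can be learned from marked text, and*
- *(ii) constructs a learner if one exists.*

In scheme A, one delimiter grows while the target stays fixed. This suggests the following notion.

**Definition 3** *A set $J\subseteq\{1,\dots,k\}$ is* attainable *for a constraint if there is a sequence of solutions in which $|\theta_j|\to\infty$ for all $j\in J$, while all other components are constant.*

**Theorem 2** *It is decidable whether a given set is attainable for a given constraint. In particular, taking $J=\emptyset$, satisfiability of constraints is decidable.*

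Theorem 2 is proved in the next section.

*Proof of Theorem 1.* Say that $\theta'$ *undercuts* $\theta$ if both are admissible, $E(\theta')\subseteq E(\theta)$, and $\theta'\not\approx\theta$.

There is a constraint $U(\bar x,\bar y,\bar z)$ such that $\bar y$ undercuts $\bar x$ iff $U$ holds for some $\bar z$. Admissibility and inclusion are constraints. For inequivalence, we say that on some document an example for $\bar x$ marks the strings $z_1,\dots,z_n$ and no example for $\bar y$ does. Under the second criterion, we simply say $E(\bar x)\ne E(\bar y)$. By Theorem 2, undercutting is decidable.

A *tell-tale* for $\theta$ is a finite subset of $E(\theta)$ that is contained in $E(\theta')$ for no $\theta'$ undercutting $\theta$. The first claim adapts Angluin's argument.

*Claim 1. The scheme can be learned iff every admissible tuple has a tell-tale.*

A successful learner has a locking sequence for $\theta$ (Blum & Blum 1975). This is a finite sequence from $E(\theta)$ after which the hypothesis is correct and no further examples from $E(\theta)$ change it. Its range is a tell-tale.

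Conversely, enumerate all marked documents. Let $T_\theta$ contain, for each $\theta'$ undercutting $\theta$, the first element of $E(\theta)\setminus E(\theta')$. These sets are uniformly enumerable. If $\theta$ has a tell-tale, then $T_\theta$ is finite and is itself a tell-tale.

After $m$ examples, forming a set $C$, the learner inspects the first $m$ admissible tuples. It outputs the first $\theta$, if there is one, such that $C\subseteq E(\theta)$ and $C$ contains the part of $T_\theta$ enumerated in $m$ steps. On a text for $\theta^\circ$, it converges to the first $\theta$ with $T_\theta\subseteq E(\theta^\circ)\subseteq E(\theta)$. Then $\theta^\circ$ does not undercut $\theta$, so $\theta\approx\theta^\circ$. This proves Claim 1 and assertion (ii).

For a set $J$ of indices, define $E_J(\theta)$ like $E(\theta)$, but with the atoms $x_j(p,q)$, $j\in J$, replaced by *false*. It does not depend on the $\theta_j$ with $j\in J$, and it agrees with $E(\theta)$ on documents shorter than all of them.

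*Claim 2. Some admissible tuple has no tell-tale iff, for some $J$, the constraint*
$$U(\bar x,\bar y,\bar z)\ \wedge\ E_J(\bar y)=E(\bar x)$$
*has a sequence of solutions in which $\bar x$ and the $y_j$ with $j\notin J$ are constant, $|y_j|\to\infty$ for $j\in J$, and each $z_i$ is constant or has length tending to infinity.*

Given such a sequence, every finite subset of $E(\bar x)$ eventually lies in $E(\bar y)$, so $\bar x$ has no tell-tale.

Conversely, let $\theta$ have none. For each $m$, choose $\theta^m$ that undercuts $\theta$ and has the same examples on documents of length at most $m$, together with a witness $\bar z$. On a subsequence, every component is constant or has length tending to infinity. Let $J$ index the growing components of $\theta^m$. Then $E_J(\theta^m)$ is a fixed set, and on each document it agrees with $E(\theta)$ for large $m$. So it equals $E(\theta)$.

The condition in Claim 2 is decided by finitely many applications of Theorem 2. □

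### Consequences and limits

Let $\tilde\Sigma_L^*$ and $\tilde\Sigma_L^+$ denote the words, respectively the nonempty words, with no factor in $L$. The problems $LP_0(\mathcal C),\dots,LP_3(\mathcal C)$ of Grieser and Lange ask for learning, from text, the languages
$$L,\qquad \Sigma^*L,\qquad \tilde\Sigma_L^+\#L\Sigma^*,\qquad \tilde\Sigma_L^+\#L\,\tilde\Sigma_{L'}^*L'\qquad (L,L'\in\mathcal C).$$

**Corollary 3** *The following questions are decidable.*

- *(i) Given a language class $\mathcal C$ described by a scheme, which of $LP_0(\mathcal C),\dots,LP_3(\mathcal C)$ can be solved?*
- *(ii) Given a scheme and finitely many examples, do all admissible wrappers consistent with them extract the same strings from every document?*
- *(iii) Do two given regular document spanners (Fagin et al. 2015) extract the same tuples of strings, regardless of their positions, from every document?*

*Proof.* The four classes in (i) are described by schemes, so Theorem 1 applies. Consistency with an example is a constraint, and different extraction is expressed with unknowns $\bar z$ as above. This gives (ii). A regular spanner is defined by a formula without unknowns: take the disjunction over the orders of the marked positions and the automaton states at them. So (iii) follows in the same way. □

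**Theorem 4** *Learnability of wrapper schemes cannot be decided in elementary time. It becomes undecidable if atoms $x_i^*(p,q)$ are allowed, stating that $w[p,q]$ is a power of $x_i$.*

*Proof.* Given a constraint $\Phi$, take a new unknown $y$ and the constraint $\Phi\vee y=\varepsilon$. Let the scheme mark the whole document unless it equals $y$. If $\Phi$ is unsatisfiable, all admissible wrappers are equivalent. Otherwise the wrapper with $y=\varepsilon$ has no tell-tale. So the scheme is learnable iff $\Phi$ is unsatisfiable. Satisfiability is non-elementary even without unknowns (Stockmeyer 1974).

Now represent $m$ by $a^m$. Addition is concatenation. For $m\ge1$, let $x=a^m$ and $x'=a^{m+1}$. With the new atoms, one can say that $z$ is a nonempty word in $x^*\cap x'^*$ with no proper nonempty prefix in this set. This means $z=a^{m^2+m}$ (cf. Robinson 1949). Hence multiplication is expressible, and satisfiability is undecidable (Matiyasevich 1970). □

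The same reduction shows that length equalities between unknowns cannot be added either (Gambhir 2026).

## Solving Constraints

We repeatedly cut a solution into blocks and treat the blocks as new letters. Each round gives a new constraint with a shorter solution. The main task is to show that finitely many constraints and alphabets suffice, however many rounds are needed.

### Saving letters

**Lemma 5** *Let $\eta$ be a tuple of at most $k$ words over a coloured alphabet. Let the letters occurring in $\eta$ be partitioned into classes, each of one colour. Then the letter in each cell can be replaced by one of the same class so that the resulting tuple $\eta'$*

- *(i) uses at most $4k+1$ letters of each class, and*
- *(ii) solves the same constraints as $\eta$.*

*Proof.* We use the following observation twice.

(∗) Let $o_1<o_2<o_3$ be cells of a word $X$. Suppose that a function $W$ satisfies $X(o_j+d)=W(d)$ whenever $d\ne0$ and $o_1\le o_j+d\le o_3$. Then $X(o_1)=X(o_3)$.

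Indeed, with $o=o_1+o_3-o_2$ we have
$$X(o_1)=W(o_1-o_2)=X(o)=W(o_3-o_2)=X(o_3).$$

Call a class *large* if it has more than $4k+1$ letters, and select $4k+1$ letters from each large class. A *match* is a shift of one component against another, or against itself, in which all aligned cells carry equal letters. Link two cells if a match of $\eta$ aligns them, and call the connected components *orbits*. The *depth* of a cell is the number of cells between it and the nearer end of its word. The depth of an orbit is the least depth of its cells.

Give each orbit whose letter lies in a large class a fresh symbol of its own. This leaves the set of matches unchanged. We now replace the fresh symbols by selected letters of the proper classes, in order of nondecreasing depth, without creating a match. No match is destroyed, since the tuple stays constant on orbits.

Let $c$ be the next symbol and $r$ the depth of its orbit. Every cell carrying $c$ has a full neighbourhood of radius $r$, and links preserve it. So these cells share one neighbourhood $W(-r),\dots,W(r)$. Moreover, $W(d)\ne c$ for $d\ne0$, since otherwise the finite orbit would be closed under shifting by $d$.

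Suppose that replacing $c$ by a selected letter $\alpha$ creates a match. Call a cell *$\alpha$-good* if it currently carries $\alpha$ and its neighbourhood of radius $r$, as far as it exists, agrees with $W$ once $c$ is replaced by $\alpha$. The new match aligns a cell carrying $c$ with an $\alpha$-good cell. The orbit of the latter has already been processed, so it has depth at most $r$. Goodness passes along every link that starts at a cell of depth at least $r$. Hence some $\alpha$-good cell has depth at most $r$.

If all $4k+1$ selected letters failed, three such cells with different letters would lie within distance $r$ of the same end of the same component. The cells between them have depth less than $r$, so they do not carry $c$. This contradicts (∗). We thus obtain $\eta'$ satisfying (i) and having the same matches as $\eta$.

For (ii), take any word $w$. We build $w'$ with the same colours in which each $\eta'_i$ occurs exactly where $\eta_i$ occurs in $w$. First write $\eta_i'$ over every occurrence of $\eta_i$. This is consistent, since the matches agree. In the remaining cells, replace letters of large classes by blanks and keep the others.

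No extra occurrence has arisen. Indeed, an occurrence of $\eta_i'$ matches the written occurrences that it overlaps. Its other cells carry letters outside the large classes, where $\eta_i$ and $\eta'_i$ agree. So $\eta_i$ occurs at the same place in $w$.

Finally, fill the blanks one by one with letters of their original classes. By (∗), at most two letters create an occurrence of a given $\eta'_i$, so a safe letter always exists. Now $w$ and $w'$ satisfy the same sentences under $\eta$ and $\eta'$, respectively. The same construction works with $\eta$ and $\eta'$ exchanged. □

### Cutting words at markers

A *marker* is a pair $(u,v)$ of nonempty words. It occurs in $w$ with *centre* $p$ if $u$ ends and $v$ starts at $p$. A finite set $Z$ of markers is a *marker system* if, of any two different marker occurrences in any word, one has its left end, centre and right end strictly to the left of those of the other. Any finite set of windows of one radius is a marker system.

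The centres of the marker occurrences in a nonempty word $w$ are its *cuts*. They divide $w$ into *segments*. A *block* is a triple $(z,e,z')$, where $e$ is a nonempty word and $z,z'\in Z\cup\{\bot\}$. Let $\langle w\rangle$ be the word of blocks listing the segments of $w$ with the markers centred at their ends, using $\bot$ at the two ends of $w$. Let $h$ be the morphism sending $(z,e,z')$ to $e$.

If $w$ has at least two cuts, its first and last segments are its *head* and *tail*. Removing the first and last blocks of $\langle w\rangle$ gives its *core*. The ordering of marker occurrences implies:

**(L)** If $y$ occurs in $w$, then between two cuts of $y$ the word $w$ has only the cuts of $y$, with the same markers.

A *potential cut* of $y$ is a position of $y$ that becomes a cut in some word containing $y$.

**Definition 4** *A* frame of width $b$ *consists of*

- *(i) a numbered marker system with at most $b$ markers,*
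- *(ii) a set of* live *indices, nonempty words $P_i,Q_i$ for each live $i$, and a word $D_i$ for each other unknown $x_i$,*
- *(iii) a factorization of each* base word *into $b$ possibly empty* pieces, *such that no potential cut of the base word lies strictly inside a piece. The base words are the $P_i,Q_i,D_i$ and the halves of the markers.*

The *layout* of a frame consists of its width, its number of markers and its live indices. Let $\eta$ assign a word of blocks to each live index. Its *lift* $\theta$ has $\theta_i=P_i\,h(\eta_i)\,Q_i$ for live $i$, and $\theta_i=D_i$ otherwise. We say that $\eta$ *fits* if each live $\theta_i$ has head $P_i$, core $\eta_i$ and tail $Q_i$.

**Lemma 6** *From a layout and a constraint $\Phi$, one can compute a finite set $\Lambda$ of sentences, whose unknowns stand for the pieces, and a constraint $\hat\Phi$ with the following property. Take any frame with this layout. Colour each block $(z,e,z')$ by the numbers of $z,z'$ and by the sentences of $\Lambda$ true in $e$. Then $\eta$ solves $\hat\Phi$ iff $\eta$ fits and its lift solves $\Phi$.*

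*Likewise, a sentence $\psi$ translates into a sentence $\hat\psi$ which, under any fitting $\eta$, defines the set of all $\langle w\rangle$ such that $w$ satisfies $\psi$ under the lift. The translations depend on the original alphabet only through its set of colours.*

*Proof.* Regard a word $\omega$ of blocks as the disjoint union of its segments, indexed by its cells. A position of $w=h(\omega)$ is represented by a position in a segment. The two representations of a boundary are definably identified. By (C), it suffices to express everything in this union.

Fix a morphism to a finite monoid that recognizes the regular languages involved, and let $\Lambda$ record the image of each segment. The image of a sequence of whole segments is then given by regular atoms on $\omega$. Combining it with the images of the two partial segments expresses $K(p,q)$.

Call an occurrence of a base word *visible* if each of its pieces lies within one segment. Visible occurrences of base words, and hence of markers, are expressible. If all boundaries of $\omega$ are cuts of $w$, then every occurrence is visible, by Definition 4(iii). Therefore $\omega=\langle w\rangle$ is equivalent to the following expressible conditions:

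- The two outer labels are $\bot$.
- At every inner boundary, both adjacent labels name one marker, which occurs visibly with this centre.
- No marker occurs visibly with any other centre.

Fitting says that, for each live $i$, the word $\eta_i$ is nonempty and some such $\omega$ consists of a block spelling $P_i$, then $\eta_i$, then a block spelling $Q_i$. This is a constraint.

Finally, let $\eta$ fit and let $\omega=\langle w\rangle$. For non-live $i$, the atom $x_i(p,q)$ asks for a visible occurrence of $D_i$. For live $i$, by (L), it asks for an occurrence of $\eta_i$ in $\omega$, preceded by a visible $P_i$ starting at $p$ and followed by a visible $Q_i$ ending at $q$. □

### Flat words

A *flat term* is an expression $f_1^{n_1}\cdots f_l^{n_l}$ with fixed words $f_j$ and variable exponents.

**Lemma 7** *Let $\pi(\bar n)$ be a tuple of flat terms over a finite alphabet. There is a size function with $\|w\|\le|w|\le\|w\|^2$ such that, for every sentence $\psi$ and every $m$, the following relation between $\bar n$ and $s$ is effectively Presburger definable: at least $m$ nonempty words of size $s$ satisfy $\psi$ under $\pi(\bar n)$.*

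*Proof.* Let $r\ge1$ bound the lengths of the $f_j$. Take all aperiodic windows of radius $r$ as markers. Let $\|w\|$ be the maximum of the number of segments of $w$ and their lengths. By (W), all segments are values of finitely many flat terms.

A position at distance at least $r$ from both ends of a power $f_j^{n_j}$ is not a potential cut. Distinguish finitely many cases by fixing the exponents that are below $2r$. Write every other power as $f^rf^{n-2r}f^r$, and split everything except these middle factors into letters. In each case this gives frames of one layout, with no live index, with $D_i=\pi_i(\bar n)$, and with flat terms as pieces. The sentence $\hat\psi$ of Lemma 6 has no unknowns, so it defines a fixed regular language of colour sequences.

The colour of a block with a flat segment is Presburger definable from the exponents of the segment and of the pieces. Indeed, positions are integers. The letter in a given cell is definable, and hence so is equality of factors. The monoid image of a factor is a product of boundedly many letters and powers, and the image of a power is ultimately periodic in its exponent.

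Consider the blocks whose segments contain no aperiodic window. Call such a block *short* if its segment has length less than $s$, and *full* if it has length $s$. For each colour, the numbers of short and of full blocks, truncated at $m$, are definable functions of $(\bar n,s)$.

Fix these numbers. For counting up to $m$, we may assume that there are exactly that many blocks of each sort. We must then count the words of a regular language that have length $s$, or that are shorter and contain a full block. Truncated at $m$, this count is an effectively ultimately periodic function of $s$, since it is obtained from matrix powers over a finite semiring. □

### Instances and steps

From now on, fix $k\ge1$ and put $\rho=4k+1$.

An *instance* $I$ consists of a finite coloured alphabet $\Delta$, a subalphabet $\Gamma$, and a constraint $\Phi$ in a specified subset of $x_1,\dots,x_k$. The words quantified in $\Phi$ range over $\Delta^+$. The set $\mathrm{Sol}(I)$ consists of the solutions over $\Gamma$.

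Take a frame over $\Delta$ and a finite list of distinct blocks, with all base words and listed segments over $\Gamma$. The *derived instance* has the constraint $\hat\Phi$. Its subalphabet consists of the listed blocks, which we identify with their numbers in the list. Its alphabet has one further letter for each colour of an unlisted block. Under a tuple over the list, formulas cannot distinguish unlisted blocks of equal colour. So the solutions of the derived instance are exactly the tuples over the list that fit and lift into $\mathrm{Sol}(I)$.

Let $c(\Phi)$ be the largest number of colours that Lemma 6 produces from $\Phi$ and a layout of width $2\rho+2$. Put
$$N(\Phi)=(4k+1)\,(2^kc(\Phi)+k).$$
It is important that $N(\Phi)$ does not depend on the sizes of $\Gamma$ and $\Delta$.

**Definition 5** *A* step *from $I$ is a frame and a list as above such that*

- *(i) the width is $2\rho+2$, and the markers are at most $2k$ windows of radius $\rho$,*
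- *(ii) each piece is given as a product of two powers of words of length at most $\rho$,*
- *(iii) the list has at most $N(\Phi)$ blocks.*

The *kind* of a step records its markers and layout, the flat terms of its pieces, the colour of each listed block, the set of colours of unlisted blocks, and the set of letters in each piece and each listed segment. There are finitely many kinds for $I$. The kind determines the derived instance.

**Lemma 8** *For each kind, consider the vectors that consist of the exponents of the pieces and the sizes of the listed segments of a step of this kind. They form an effectively Presburger definable set.*

*Proof.* Apply Lemma 7 to the pieces. Being a frame with the given markers and letter sets is a constraint on the pieces, so it is definable. Once the two labels of a block are fixed, its colour and letter set are expressed by a sentence about its segment.

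It remains to say two things. For each combination of colour, letter set and size, there are at least as many blocks as the list requires. And exactly the prescribed colours have more blocks than are listed. Both involve counting only up to $N(\Phi)+1$, so Lemma 7 makes them definable. □

### Finitely many instances suffice

An instance *refines* another if it has the same unknowns, the same subalphabet, and no additional solutions. A *derivation* is a sequence $I_0,\dots,I_\ell$, with a step from each $I_t$ for $t<\ell$, such that $I_{t+1}$ refines the derived instance of that step, and $I_\ell$ has no unknowns and a true constraint. Lifting the empty tuple through all steps gives a solution of $I_0$, the *value* of the derivation.

**Proposition 9** *From $I_0$ one can compute a finite set $\mathcal I$ of instances with the following property. For every $\theta\in\mathrm{Sol}(I_0)$, there is a derivation from $I_0$ within $\mathcal I$, with value $\theta^*$, such that for every $i$ each of $|\theta_i|$ and $|\theta_i^*|$ is bounded by a fixed function of the other.*

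*Proof.* The proof has five parts.

*Choosing a step.* Let $\eta$ be the current solution of the current instance, initially $\theta$. Declare $i$ live if $\eta_i$ has at least two occurrences of aperiodic windows of radius $\rho$. Take the first and the last such window of each live component as markers. Let $P_i,\zeta_i,Q_i$ be the head, core and tail of a live $\eta_i$, and let $D_i=\eta_i$ otherwise.

A base word contains at most one occurrence of an aperiodic window. Split it at the centre of that window and at all positions at distance less than $\rho$ from its ends. This covers all potential cuts and gives a frame of width $2\rho+2$. By (W), the pieces have the required form.

The *weight* of a letter or block is the length of its full expansion over the alphabet of $I_0$. Partition the blocks occurring in $\zeta$ by their colour and by the set of components in which they occur. Then make one heaviest block of each component a singleton class. Lemma 5 turns $\zeta$ into a tuple $\zeta'$ that still solves the translated constraint and uses at most the number of blocks allowed in Definition 5. List these blocks. This defines the step, and $\zeta'$ is the next solution.

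Live components become shorter in every step, so the process ends with no unknowns left. If a step loses an unknown, the next instance is its derived instance, and a new *phase* begins. Within a phase we choose the instances differently, so that their constraints do not grow.

*Composing the steps of a phase.* Let a phase begin with $I^0$, having alphabet $\Delta$ and constraint $\Phi$. We construct frames $F_j$ over $\Delta$, with marker systems $Z_j$ and all indices live. For $j\ge1$, the instance $I^j$ will be derived *directly from $I^0$* by $F_j$ and a list of $Z_j$-blocks. We add to its constraint *end conditions*, which prescribe the first and last marker of each unknown.

As a convention, let $Z_0$ consist of the empty marker. Thus every position is a cut, every word is its own core, and heads and tails are empty.

Let $\omega$ be a nonempty factor of some $Z_j$-core, leading from the marker $(u,v)$ to the marker $(u',v')$. Put $\mathrm{ext}(\omega)=u\,h(\omega)\,v'$. This word has core $\omega$. So (L) gives:

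(†) The word $\omega$ occurs in the $Z_j$-core of $w$ iff $\mathrm{ext}(\omega)$ occurs at the corresponding place in $w$.

Let $\eta$ be the current solution of $I^j$, and suppose that the chosen step loses no unknown. Let $Y$ be its marker set. For $y=(U,V)\in Y$, the word $UV$ is a factor of a $Z_j$-core, because $\eta$ fits $F_j$. Let $\hat y$ be $\mathrm{ext}(UV)$, split between $U$ and $V$, and put $Z_{j+1}=\{\hat y\mid y\in Y\}$. By (†), the occurrences of $Z_{j+1}$-markers in any word correspond to the occurrences of $Y$-markers in its $Z_j$-core. Hence $Z_{j+1}$ is a marker system with at most $2k$ markers.

Identify a listed block $(y,g,y')$ with the $Z_{j+1}$-block $(\hat y,h(g),\hat y')$. If $y=(U,V)$ and $y'=(U',V')$, the latter block determines $\mathrm{ext}(UgV')$. By (†), wherever it occurs in a $Z_{j+1}$-core, the corresponding part of the $Z_j$-core is $g$. In particular, the identification is injective.

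The heads of $F_{j+1}$ are those of $F_j$ followed by $h(P_i)$. Its tails are $h(Q_i)$ followed by those of $F_j$. The end conditions prescribe the first and last markers of $\zeta_i$. With the pieces supplied below, this defines $I^{j+1}$.

The tuple $\zeta'$ solves $I^{j+1}$. Indeed, it fits the step and lifts to a solution of $I^j$, so it fits $F_{j+1}$ and lifts to a solution of $\Phi$. It meets the end conditions because it has the same colours as $\zeta$.

Next, let $\xi$ be any solution of $I^{j+1}$, and let $w_i$ be a component of its lift through $F_{j+1}$. The word $w_i$ begins with the prescribed head and the right half of the prescribed first marker. So does the lift of $\eta_i$ through $F_j$. Hence these two words have the same $Z_j$-cuts and markers up to the first $Z_{j+1}$-cut. The same holds at the other end. In between, the $Z_j$-core of $w_i$ is determined block by block, as shown above.

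Thus the lift of $\xi$ through the step fits $F_j$, meets its end conditions, and solves $I^j$. Its $Y$-cuts are the $Z_{j+1}$-cuts of the $w_i$, so $\xi$ fits the step. Therefore $I^{j+1}$ refines the derived instance of the step.

*Bounding the width.* We first show by induction that, in any word, each half of an occurrence of a $Z_j$-marker contains at most $4k$ $Z_j$-cuts besides the centre. This is clear for $j=0$. A half of a $Z_{j+1}$-marker then contains at most $\rho+4k\le2\rho$ consecutive $Z_j$-cuts besides the centre. Two occurrences of an aperiodic window are more than $\rho$ letters apart. So each of the at most $2k$ windows in $Y$ is centred at no more than two of these cuts, which completes the induction.

Since $\rho>4k$, the two outermost $Z_j$-markers within a $Z_{j+1}$-marker do not reach its centre. So each half of a $Z_{j+1}$-marker contains a whole $Z_j$-marker. On the other hand, a $Z_{j+1}$-marker contains exactly $2\rho+1$ occurrences of $Z_j$-markers. Consequently:

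(‡) A word that contains a half of some $Z_{j+1}$-marker occurs at most $2\rho+1$ times in any $Z_{j+1}$-marker.

Let $e$ be a base word of $F_{j+1}$. It contains a half of a $Z_{j+1}$-marker, but no whole one. Fix $(u,v)\in Z_{j+1}$ and count the potential cuts of $e$ due to this marker, which must extend beyond $e$.

- If it extends on both sides, we get an occurrence of $e$ in $uv$. By (‡), there are at most $2\rho+1$ such cuts.
- Let $a_1<\dots<a_m$ be the cuts at which it extends only on the left. Then $v$ occurs $m$ times in $e[0,a_m+|v|]$, which is a suffix of $uv$. By (‡), $m\le2\rho+1$.
- The remaining case is symmetric.

So $e$ has at most $6k(2\rho+1)$ potential cuts. We give $F_{j+1}$ the width $6k(2\rho+1)+1$, which is independent of $j$.

*Finiteness.* By Lemma 6, the constraints of all $I^j$ belong to a finite set computable from $\Phi$. The maximum of $N$ on this set bounds all lists in the phase. So all $I^j$ lie in a computable finite set of instances. The instance opening the next phase is determined by one of these and a kind, and it has fewer unknowns. Recursion on the number of unknowns yields $\mathcal I$.

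*Lengths.* Fix $i$, and let $\tau$ be the number of steps in which it is live. Let $L_t$ be the length of component $i$ when the current solution after $t$ steps is lifted back to $I_0$. Then $L_0=|\theta_i|$ and $L_\tau=|\theta^*_i|$. Since heads are nonempty, $\tau\le\min(L_0,L_\tau)$.

For $1\le t\le\tau$, let $M_t$ be the greatest weight of a block of $\zeta_i$ in step $t$. Passing to $\zeta'_i$ keeps the number of blocks and uses only blocks of $\zeta_i$. Hence
$$L_t\le M_tL_{t-1}\qquad\text{and}\qquad L_{t-1}\le M_tL_t.$$
Clearly $M_t\le L_{t-1}$. Also $M_t\le L_\tau$. Indeed, a heaviest block is kept. In the next step it either enters a base word, where it stays, or enters a new block, and again a heaviest block is kept. It follows that
$$L_\tau\le L_0^{\,2^{L_0}}\qquad\text{and}\qquad L_0\le L_\tau^{\,L_\tau+1}.\qquad\square$$

### The decision procedure

*Proof of Theorem 2.* Regard the given constraint as an instance $I_0$ with $\Gamma=\Delta=\Sigma$, and compute $\mathcal I$.

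*Satisfiability.* By Lemma 8, we can determine which kinds are realized by steps from members of $\mathcal I$. Find one step of each realized kind by search. Let $c\ge1$ bound the lengths of the base words and listed segments in these steps.

If $I_0$ is solvable, it has a derivation within $\mathcal I$. Delete the stretches between repeated instances, and replace each remaining step by the chosen step of the same kind. The value of the resulting derivation has components of length at most $(3c)^{|\mathcal I|}$. So it suffices to test finitely many tuples. This works for every instance.

Refinement is therefore decidable as well. Unite the two alphabets, give each letter its own colour, and restrict the words quantified in each constraint to its own alphabet. Then test the first constraint together with the negation of the second.

*A finite graph.* A vertex is an instance in $\mathcal I$ together with a subset $A_i$ of its subalphabet for each of its unknowns. There is an edge from $(I,\bar A)$ to $(I',\bar A')$ for each realized kind of step from $I$ such that $I'$ refines the derived instance and lifting turns words with letter sets $\bar A'$ into words with letter sets $\bar A$. This graph is computable.

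Call a path *complete* if it leads from a vertex with instance $I_0$ to a true instance without unknowns. Any choice of steps along a complete path is a derivation. When its value is computed, the sets $A_i$ are exactly the letter sets of the intermediate components. Every derivation from $I_0$ within $\mathcal I$ arises in this way.

For a step on an edge, define the *load* of $i$ as follows. If $i$ is live, it is the greatest length among $P_i$, $Q_i$ and the segments of the blocks in $A'_i$. If $i$ is lost in this step, it is $|D_i|$. Otherwise it is $0$.

Suppose that, in a derivation with value $\theta^*$, the index $i$ is live in $\tau_i$ steps and has greatest load $\gamma_i$. Then
$$\max(\tau_i,\gamma_i)\ \le\ |\theta^*_i|\ \le\ (3\gamma_i)^{\tau_i+1}.\tag{1}$$

Call $J'\subseteq J$ *pumpable* on an edge if there is a sequence of steps of its kind in which the loads outside $J$ are bounded and the loads in $J'$ tend to infinity. This is decidable by Lemma 8, since $\|w\|\le|w|\le\|w\|^2$.

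*Claim. The set $J$ is attainable iff there is a complete path, with a pumpable set chosen on each edge, such that every $j\in J$*

- *(a) belongs to one of the chosen sets, or*
- *(b) is an unknown at a vertex of the path that lies on a cycle and has no unknown outside $J$.*

Given such a path, use the $m$-th steps of the pumping sequences and traverse the cycles in (b) $m$ times. Along a cycle all unknowns are live. By (1), as $m\to\infty$, the lengths of the components in $J$ tend to infinity and the others stay bounded. On a subsequence, the latter components are constant.

Conversely, let $J$ be attainable. Proposition 9 gives derivations whose values have lengths at most some $B$ outside $J$, and lengths tending to infinity in $J$.

There is $H\ge1$ with the following property: for every step on every edge whose loads outside $J$ are at most $B$, the set of $j\in J$ with load at least $H$ is pumpable. Otherwise one non-pumpable set would arise on one edge for arbitrarily large $H$, contrary to the definition.

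Let $\nu$ be the number of vertices. Take one of these derivations whose components in $J$ are longer than $(3H)^{B+\nu+2}$, and choose on each edge the set just described. Suppose that $j\in J$ fails (a). Then $\gamma_j<H$, so $\tau_j>B+\nu+1$ by (1). Also by (1), no unknown outside $J$ remains after $B+1$ edges. Hence some later vertex containing $j$ is repeated, and (b) holds. This proves the claim.

The condition in the claim is a reachability question in a finite graph, once we record along the path which elements of $J$ have been covered. It is therefore decidable. □
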